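# Exact Parameter Synthesis for Time-Triggered Petri Nets: Two Rates Are Decidable, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the synthesis of rational parameter values for parametric time Petri nets with inhibitor arcs (PITPNs) that are driven by timers with unknown periods. We call such a net *time-triggered* if its markings are bounded and, at least once in a bounded number of steps, a timer fires at which all non-timer clocks are zero, or are given by one of finitely many linear expressions. A *rate* is a class of timers with proportional periods.

For time-triggered nets with at most two rates, and given these bounds and expressions, we solve exact parameter synthesis for the modal μ-calculus, and hence for full LTL and CTL\*. Preemption and any number of parameters are allowed. The answer need not be a finite union of polyhedra, and is returned as an automaton that reads continued fractions.

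For *every fixed* time-triggered net with at least three rates whose timers start together, we prove that it is undecidable whether some parameter value satisfies a given regular reachability or safety property. This holds even with one parameter in an arbitrarily small interval. For LTL, we obtain undecidability on one fixed net with twelve places.

**Keywords:** parametric time Petri nets, parameter synthesis, periodic systems, decidability, continued fractions

## 1. Introduction

Parametric time Petri nets with inhibitor arcs (PITPNs) [2] model preemptive real-time systems whose timing constants are still to be chosen. The tool Roméo [3] synthesizes values for these constants. Arias, Bae, Olarte, Ölveczky and Petrucci [1] do so using Maude with SMT solving, and add full LTL model checking and user-defined execution strategies. Their termination result assumes that the parametric state-class graph is finite. Some assumption is necessary, since reachability is undecidable for bounded nets even without parameters [4].

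Among the constants that a designer must choose are the *periods* of the system. In the scheduling case study of [1], three tasks have periods $a$, $2a$ and $3a$, so the order of their releases does not depend on the parameter. If the ratio of two periods can vary, then an arbitrarily small change can lengthen the hyperperiod without bound, and symbolic methods run into convergence problems [5]. The set of correct values may then not even be expressible by linear constraints (Example 2). This raises two questions:

- Can parameters still be synthesized *exactly* when periods vary relative to each other?
- If so, for which systems?

This paper answers both questions for rational parameter values and *time-triggered* nets (Definition 2). These are bounded nets in which the work started by the timers regularly returns to a known state. They include preemptive fixed-priority uniprocessor systems with bounded period ratios and utilization bounded away from one. The answer depends only on the number of *rates*, that is, of classes of timers with proportional periods.

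- **At most two rates.** Given the bounds in Definition 2, we compute the exact set of valuations satisfying any μ-calculus formula (Theorem 1). Periods, offsets, execution-time intervals and deadlines may all be parameters, related by arbitrary linear constraints. We can decide whether the set is empty, and quantify over the parameters that do not occur in periods.
- **At least three rates.** For every fixed such net without offsets, it is undecidable whether some valuation admits a firing sequence in a given regular language, and also whether some valuation admits none (Theorem 2).

Consider, for instance, three preemptive tasks with utilization bounded away from one. With periods $a$, $2a$ and $b$, where $a$ and $b$ lie in $[60,70]$, exact synthesis is possible. With periods $a$, $2a+1$ and $3a+1$ it is impossible, even if $a$ is the only parameter and is confined to a tiny interval.

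The known decidable cases mainly limit the number of clocks, separate lower-bound from upper-bound parameters, or use bounded integers (see [6]). To our knowledge, Theorem 1 is the first exact synthesis result for full temporal logic that allows both preemption and independently varying rational periods. In Theorem 2, the computation is carried by the order in which three independent timers fire. The rest of the net plays no role.

Section 2 gives the definitions. Section 3 introduces the representation of solution sets, and Section 4 uses it to solve synthesis with two rates. Section 5 proves undecidability with three rates. Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Parametric time Petri nets with inhibitor arcs

A PITPN $\mathcal N$ is a Petri net with inhibitor arcs in which each transition has a closed firing interval. The endpoints are linear expressions over a finite set of parameters, and the right endpoint may be $\infty$. Linear expressions have rational coefficients and may have a constant term. A satisfiable conjunction $K_0$ of linear inequalities ensures that the intervals are non-empty and non-negative. As in [1], a *valuation* $\pi$ assigns non-negative rationals to the parameters. We only consider valuations satisfying $K_0$.

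We use the clock semantics of [1]. A state consists of a marking and a real-valued clock for each transition, initially zero. A transition is *active* if it is enabled and not inhibited. A *step* has two parts:

1. Time passes. The clocks of the active transitions advance, and may not exceed their upper bounds.
2. An active transition $t$ whose clock lies in its interval fires. This resets the clock of $t$, and that of each transition not enabled once the input tokens of $t$ have been removed.

We write $\mathcal S_\pi$ for the resulting labeled transition system. A *firing sequence* is the sequence of labels of a finite path from the initial state. A *run* is an infinite such path.

Properties are formulas $\varphi$ of the modal μ-calculus, with transitions as actions and computable predicates on markings as atoms. This logic subsumes LTL, CTL\*, and existential and universal (ω-)regular path properties. It is invariant under bisimulation, and translates effectively into monadic second-order logic (MSO) [7]. The *solution set* is
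$$\mathrm{Sol}(\mathcal N,\varphi)=\{\pi : \mathcal S_\pi\models\varphi\}.$$

### 2.2 Time-triggered nets

**Definition 1 (Timers and rates).** A *timer* is a transition $t$ with no input or inhibitor arcs and with interval $[T_t,T_t]$, where the *period* $T_t$ is positive under every valuation. Timers $t$ and $t'$ have the same *rate* if $T_t/T_{t'}$ is the same under all valuations.

A timer fires at times $T_t,2T_t,\dots$, and timers that are due simultaneously can fire in any order. In a net with a timer, every reachable state has a successor. In Theorem 1 we also allow *offsets*: the first firing of $t$ is then at a time $O_t\in[0,T_t]$ given by a linear expression. Without offsets, $O_t=T_t$.

**Definition 2 (Time-triggered net).** Let $B\ge1$ be an integer, and let $E$ be a finite set of linear expressions over the parameters and the clocks of the timers. A step is a *checkpoint* if it fires a timer, and afterwards the clock of each non-timer equals the value of some expression in $E$. A valuation is *$(B,E)$-triggered* if

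- no reachable marking has more than $B$ tokens in a place, and
- any $B$ consecutive steps of a run include a checkpoint.

A net with at least one timer is *time-triggered* if there are $B$ and $E$ such that all its valuations are $(B,E)$-triggered.

The basic case is $E=\{0\}$, where a checkpoint is a timer firing while no work is in progress. In a time-triggered net, timers fire infinitely often in every run, so time diverges.

**Example 1.** For $1\le i\le n$, let a timer with period $T_i$ put a token in a place $R_i$. A transition with interval $[c_i,C_i]$ consumes it, and is inhibited by $R_1,\dots,R_{i-1}$. This models preemptive fixed-priority scheduling.

Suppose that $K_0$ implies $\sum_i C_i/T_i\le U<1$ and $T_i/T_j\le\rho$, for constants $U$ and $\rho$. A busy interval of length $L$ satisfies $L\le\sum_i(L/T_i+1)C_i$, so $L\le\max_i T_i/(1-U)$. It therefore contains at most $2n(\rho/(1-U)+1)$ steps. A release on an idle processor is a checkpoint for $E=\{0\}$, so the net is time-triggered.

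**Example 2.** Let timers $\mathtt x$ and $\mathtt y$ have periods $1$ and $a\in[1,2]$. Each firing of $\mathtt x$ starts a chain of two transitions with interval $[c,c]$, where $0<c\le1/3$. The place between them is marked from time $k+c$ to time $k+2c$, for $k=1,2,\dots$. We require that $\mathtt y$ never fires while this place is marked.

If $a$ has denominator $s$ in lowest terms, its multiples modulo $1$ are the multiples of $1/s$. The solution set is therefore
$$\{(a,c): 2c\cdot\mathrm{denominator}(a)<1\}.$$
Its sections for fixed $c$ are finite sets of unbounded size, so it is not a finite union of polyhedra. No procedure that returns linear constraints can solve this instance, although the net is time-triggered with $B=5$ and $E=\{0\}$.

## 3. A representation for solution sets

This section represents sets of rational tuples by automata that read a run of Euclid's algorithm. We show that these automata express both linear constraints and temporal properties of a rotation.

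### 3.1 Euclidean automata

For rationals $p\ge q>0$, let $r_0=p$, $r_1=q$, and
$$r_{j-1}=a_jr_j+r_{j+1},\qquad 0\le r_{j+1}<r_j\qquad(1\le j\le\ell),$$
where the $a_j$ are integers and $r_{\ell+1}=0$. A rational $z$ has integer *digits* $d_j$ and *remainders* $z_j\in[0,r_j)$, defined by
$$z=d_0r_0+z_0,\qquad z_{j-1}=d_jr_j+z_j\qquad(1\le j\le\ell).$$
For a vector $\vec z=(z^1,\dots,z^m)$, the *code* of $(p,q,\vec z)$ is the word
$$(\vec d_0)\,(a_1,\vec d_1)\cdots(a_\ell,\vec d_\ell)\,(\vec z_\ell/r_\ell).$$
It determines the tuple up to a positive factor.

**Definition 3 (Euclidean set).** A *Euclidean automaton* is a finite automaton whose edges carry conditions on the letter being read. These are Presburger formulas for the integer letters, and formulas of linear rational arithmetic for the last letter. A set of tuples $(p,q,\vec z)$ that is closed under positive rational scaling is *Euclidean* if such an automaton accepts exactly its codes.

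All constructions in this section are effective.

**Lemma 1.** *Euclidean sets are closed under Boolean operations, and under adding or projecting away coordinates of $\vec z$. Emptiness is decidable, and an element of a non-empty set can be computed.*

*Proof.* We first show that the set of all codes is accepted. The quotients must satisfy $a_j\ge1$, and $a_\ell\ge2$ if $\ell\ge2$. In each coordinate, the last letter must lie in $[0,1)$. For $1\le j\le\ell$ we need $0\le d_j\le a_j$, where $d_j=a_j$ is allowed only if $j<\ell$ and $d_{j+1}=0$. By downward induction on $j$, these conditions say exactly that $0\le z_j<r_j$ for all $j$. An automaton can check them.

The conditions on letters are closed under Boolean operations and quantification, and their satisfiability is decidable. Hence the usual product, subset, projection and emptiness constructions apply [8]. Deleting a coordinate of $\vec z$ just deletes that coordinate from each letter. ∎

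### 3.2 Linear constraints

The next lemma is a version, for finite continued fractions, of the bounded-carry addition known for Ostrowski numeration [9, 10].

**Lemma 2.** *Every homogeneous linear equation or inequality in $p,q,\vec z$ defines a Euclidean set.*

*Proof.* We have $z\ge0$ iff $d_0\ge0$. We have $z=p$ iff $d_0=1$ and all other entries for $z$ vanish. If $p>q$, then $z=q$ iff $d_1=1$ and all other entries vanish. The case $p=q$ is recognized by $\ell=a_1=1$. By Lemma 1, it therefore suffices to treat an equation $F=0$, where $F=\sum_i c_iz^i$ has integer coefficients.

Let $\Gamma=\sum_i|c_i|$, $D_j=\sum_ic_id^i_j$ and $F_j=\sum_ic_iz^i_j$. Define integer *carries* by
$$A_{-1}=0,\qquad A_0=D_0,\qquad A_j=a_jA_{j-1}+A_{j-2}+D_j .$$
Induction on $j$ gives
$$F=A_jr_j+A_{j-1}r_{j+1}+F_j. \tag{1}$$
Hence $F=0$ iff $A_\ell+F_\ell/r_\ell=0$.

We claim that $F=0$ implies $|A_j|\le3\Gamma$ for all $j$. Let $s_{-1}=0$, $s_0=1$ and $s_j=a_js_{j-1}+s_{j-2}$, so that $s_jr_j+s_{j-1}r_{j+1}=p$. The numbers $W_j=A_js_{j-1}-A_{j-1}s_j$ satisfy $W_0=0$ and $W_j=-W_{j-1}+D_js_{j-1}$. Since $|D_j|\le\Gamma a_j$ for $j\ge1$,
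$$|W_j|\le\Gamma\sum_{i=1}^j(s_i-s_{i-2})\le2\Gamma s_j .$$
By (1) with $F=0$,
$$A_{j-1}\,p=s_{j-1}(A_jr_j+A_{j-1}r_{j+1})-r_jW_j=-s_{j-1}F_j-r_jW_j .$$
Since $|F_j|\le\Gamma r_j$, the right side has absolute value at most $3\Gamma s_jr_j\le3\Gamma p$. Finally, $|A_\ell|=|F_\ell|/r_\ell\le\Gamma$. This proves the claim.

The automaton stores the last two carries, and rejects if one leaves $[-3\Gamma,3\Gamma]$. On each edge the carries are constants, so the recurrence is a linear condition on $(a_j,\vec d_j)$. The final test is a linear condition on the last letter. ∎

### 3.3 Temporal properties of rotations

Let $\xi_n=nq\bmod p\in[0,p)$. The *rotation word* of $(p,q,\vec z)$ is the infinite word whose letter at position $n\ge0$ is $(\operatorname{sign}(\xi_n-z^i))_{1\le i\le m}$.

**Lemma 3.** *For every ω-regular language $\mathcal L$, the tuples whose rotation word belongs to $\mathcal L$ form a Euclidean set.*

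*Proof.* By Lemmas 1 and 2 we may add a coordinate equal to $0$. The letters at positions with $\xi_n=0$ are then recognizable, and we call them *marked*. The rotation word is $u^\omega$, where the first letter of $u$ is its only marked letter.

Whether $u^\omega\in\mathcal L$ depends only on the image of $u$ in the transition monoid of a Büchi automaton for $\mathcal L$. Moreover, regular languages are closed under cyclic shifts. We can therefore compute a morphism $h$ to a finite monoid $H$ such that $h(u')$, for any cyclic shift $u'$ of $u$, determines whether $u^\omega\in\mathcal L$.

For $0\le j\le\ell$, let $\Omega_j$ be the set of integer multiples of $r_\ell$ in $[0,r_j)$. It forms a single cycle under
$$R_j(\xi)=\xi+(-1)^jr_{j+1}\bmod r_j .$$
The *$j$-profile* of $\xi\in\Omega_j$ consists of the signs of the numbers $\xi-z^i_j$ and the truth value of $\xi<r_{j+1}$. The automaton stores a function $g_j$ from profiles to $H$, with the following invariant:

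> The cyclic word $u$ splits into consecutive blocks $u_\xi$, for $\xi\in\Omega_j$, which follow each other in the order given by $R_j$. The value $h(u_\xi)$ is $g_j$ applied to the $j$-profile of $\xi$.

For $j=0$ the blocks are single letters. The sign of $\xi-z^i$ is positive if $d_0^i<0$, negative if $d^i_0>0$, and otherwise equals that of $\xi-z^i_0$. So $\vec d_0$ determines $g_0$.

Let $j\ge1$. Above each $\xi\in\Omega_j$ lies the *column* of points $\xi+kr_j$ in $[0,r_{j-1})$, with $k=0,1,\dots$. It has $a_j+1$ points if $\xi<r_{j+1}$, and $a_j$ points otherwise. The columns partition $\Omega_{j-1}$.

- If $j$ is odd, $R_{j-1}$ traverses this column upwards, and then enters the column above $\xi-r_{j+1}\bmod r_j$ at its bottom.
- If $j$ is even, $R_{j-1}$ traverses it downwards, and then enters the column above $\xi+r_{j+1}\bmod r_j$ at its top.

In both cases the next column is the one above $R_j(\xi)$. We take as the new block of $\xi$ the concatenation of the old blocks along its column, in the order of traversal.

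The sign of $\xi+kr_j-z^i_{j-1}$ is that of $k-d^i_j$ if $k\ne d^i_j$, and that of $\xi-z^i_j$ otherwise. Also, $\xi+kr_j<r_j$ iff $k=0$. For each $j$-profile, the image of the new block is thus a product of boundedly many powers of values of $g_{j-1}$. The bases and exponents are Presburger-definable from $(a_j,\vec d_j)$. Powers in a finite monoid are ultimately periodic, so for each pair $(g_{j-1},g_j)$ the update is a Presburger condition on this letter.

Finally, $\Omega_\ell=\{0\}$, and the last letter of the code determines the $\ell$-profile of $0$. The only remaining block is a cyclic shift of $u$, so $g_\ell$ decides acceptance. ∎

## 4. Parameter synthesis with two rates

Let $\mathcal N$ have one or two rates. Choose linear expressions $P$ and $Q$, each a rational multiple of a period, such that the periods of one rate are positive integer multiples of $P$, and those of the other are positive integer multiples of $Q$. With one rate, take $P=Q$. Let $p=\max(P,Q)$ and $q=\min(P,Q)$. We call a set of valuations *Euclidean* if the positive rational multiples of its tuples $(p,q,1,\pi)$ form a Euclidean set.

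**Theorem 1 (Exact synthesis).** *Given a PITPN $\mathcal N$ with one or two rates, possibly with offsets, and given $B$, $E$ and a μ-calculus formula $\varphi$, one can compute a Euclidean automaton for the set of $(B,E)$-triggered valuations in $\mathrm{Sol}(\mathcal N,\varphi)$. If $B$ and $E$ witness that $\mathcal N$ is time-triggered, this set is $\mathrm{Sol}(\mathcal N,\varphi)$.*

*Proof.* Treat the symmetric cases $P\ge Q$ and $Q\ge P$ separately, and take the union. Lemma 4 below reduces membership to an ω-regular condition on a rotation word. This condition is Euclidean by Lemma 3.

By Lemma 2 we can intersect it with the constraints on $\pi$, and with the equations defining $p$, $q$ and $\vec z$ from $\pi$. Constant terms are expressed using the coordinate that stands for $1$, which we require to be positive. It remains to project $\vec z$ away by Lemma 1. ∎

**Lemma 4.** *One can compute linear expressions $\vec z$ and an ω-regular language $\mathcal L$ with the following property. A valuation $\pi$ with $P\ge Q$ is $(B,E)$-triggered and satisfies $\varphi$ iff the rotation word of $(p,q,\vec z)$ under $\pi$ is in $\mathcal L$.*

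*Proof.* Call the timers of the rate of $Q$ *fast*, and the others *slow*. Let $c$ be the largest of the integers relating the periods to $P$ and $Q$. We add the global time $\tau$ to the states, which gives a bisimilar system.

*States after checkpoints.* Consider the state just after a checkpoint at time $\tau$, and call $n=\lfloor\tau/q\rfloor$ its *index*. The next firing time $\tau_t$ of a timer $t$ lies in $[\tau,\tau+T_t]$ and in $O_t+T_t\mathbb Z$. Since $nq-\xi_n$ is a multiple of $p$, there are integers $e_t$ with $|e_t|\le c+2$ such that
$$\tau_t-nq=\begin{cases}O_t+e_tq&\text{if $t$ is fast,}\\ O_t+e_tp-\xi_n&\text{if $t$ is slow.}\end{cases}\tag{2}$$

The *mode* of the state consists of its marking, the timer $t_0$ just fired, the integers $e_t$, and, for each non-timer, the first expression in $E$ that gives its clock. There are finitely many modes with at most $B$ tokens per place. We have $\tau=\tau_{t_0}-T_{t_0}$, and the clock of a timer $t$ is $T_t-(\tau_t-\tau)$. For a fixed mode, $\tau-nq$ and all the clocks are therefore fixed linear expressions in $\xi_n$ and $\pi$. We give the initial state index $0$ and a mode of its own.

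*Behavior up to the next checkpoint.* Because there is a fast timer, each step lasts at most $cq$. A checkpoint reached within $B$ steps from index $n$ thus has index $n+r$, with $0\le r\le Bc+1$.

Relative to $n$, define the *$i$-type* of a state $s$ by induction on $i\le B$. It is $\mathsf{fail}$ if $i=0$ or some place has more than $B$ tokens. Otherwise it consists of the marking of $s$ and the set of pairs $(t,\theta)$ arising from the steps $s\xrightarrow{t}s'$, where

- $\theta=(\text{mode of }s',\ \text{index of }s'-n)$ if the step is a checkpoint and $s'$ has at most $B$ tokens per place, and
- $\theta$ is the $(i-1)$-type of $s'$ otherwise.

The types arising from states just after checkpoints, or from the initial state, belong to a computable finite set.

For each mode $\mu$ and type $\theta$, the statement "the state with mode $\mu$ and index $n$ has $B$-type $\theta$" is a first-order formula of linear real arithmetic in $\xi_n$ and $\pi$. This formula does not depend on $n$. To see this, measure time from $nq$. The starting state is linear in $\xi_n$ and $\pi$, and steps and checkpoints are described by linear conditions. A later checkpoint has index $n+r$ iff it occurs in $[rq,(r+1)q)$. Furthermore, $\xi_{n+r}=\xi_n+rq-kp$ for the unique $k\in\{0,\dots,r\}$ that puts this number in $[0,p)$. By (2), the new mode is also determined by linear conditions.

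Eliminating quantifiers leaves comparisons between $\xi_n$ and linear expressions in $\pi$, and sign conditions on linear expressions in $\pi$. Let $\vec z$ list the expressions of both kinds. Since $\xi_0=0$, letters $0$ and $n$ of the rotation word $w$ determine the $B$-type $\Theta(\mu,n)$ of the state with mode $\mu$ and index $n$.

*Translating the property.* Define a graph whose nodes are pairs $(n,\theta)$ of a position and a type, labeled by the marking in $\theta$. Its root is $(0,\Theta(\mu_0,0))$, where $\mu_0$ is the initial mode. Each pair $(t,\theta')$ in $\theta$ gives a $t$-edge from $(n,\theta)$. The edge leads to $(n,\theta')$ if $\theta'$ is a type, and to $(n+r,\Theta(\mu,n+r))$ if $\theta'=(\mu,r)$.

By construction, $\pi$ is $(B,E)$-triggered iff no $\mathsf{fail}$ node is reachable. In that case the graph is bisimilar to $\mathcal S_\pi$. The bisimulation relates a state that is reached $i$ steps after the latest checkpoint (or the start), of index $n$, to the node consisting of $n$ and its $(B-i)$-type.

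The graph has finitely many nodes per position of $w$. Its edges span a bounded distance and are determined by the letters of $w$. Representing a set of nodes by one set of positions per type translates each MSO sentence about the graph into one about $w$. We apply this to "$\mathsf{fail}$ is unreachable and $\varphi$ holds at the root". Büchi's theorem [11], which effectively converts MSO sentences on infinite words into automata, yields $\mathcal L$. ∎

Theorem 1 and Lemmas 1 and 2 give the following.

**Corollary 1.** *Consider a set built from the sets of Theorem 1 for one net, and from linear constraints, by Boolean operations and by quantification over parameters that do not occur in periods. One can decide whether it is empty, and compute an element if it is not.*

For the nets of Example 1 with two rates, we can thus decide whether there *exist* periods such that a given LTL formula holds for *all* offsets.

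## 5. Undecidability with three rates

A regular language of firing sequences corresponds to an execution strategy built by concatenation, choice and iteration, as in [1]. This section shows that synthesis for such properties is impossible as soon as there are three rates.

**Theorem 2 (Undecidability).** *Let $\mathcal N$ be a fixed PITPN without offsets and with at least three rates, such that time diverges in every run under every valuation. The following problems, whose only input is a regular language $\mathcal L$, are undecidable:*

1. *Is there a valuation under which some firing sequence is in $\mathcal L$?*
2. *Is there a valuation under which no firing sequence is in $\mathcal L$?*

The proof occupies Sections 5.1–5.5. An observer can run Euclid's algorithm on the firings of two timers. This produces a hierarchy of slower signals, one for each remainder. A second hierarchy, obtained from the third timer, supplies a very slow sampling clock. We choose the parameter so that the sampled signals exhibit the multiples of any prescribed integers. The observer can then check a Diophantine equation.

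We first fix three timers of different rates and a valuation $\pi_0$. For each pair of these timers, the valuations giving the same period ratio as $\pi_0$ lie in a hyperplane that does not contain $K_0$. By convexity, some valuation $\pi_1$ avoids all three hyperplanes. The three vectors $(T_t(\pi_0),T_t(\pi_1))$ are positive and pairwise non-parallel, so one of them is a positive combination of the other two. We can thus name the timers $\mathtt x,\mathtt y,\mathtt z$ so that, on the segment from $\pi_0$ to $\pi_1$,
$$cT_{\mathtt z}=\alpha T_{\mathtt x}+\beta T_{\mathtt y}$$
for positive integers $\alpha,\beta,c$. Put $D=c\beta$. On this segment, $\gamma=T_{\mathtt y}/T_{\mathtt x}$ takes every rational value in a compact interval $J\subset(0,\infty)$ of positive length.

The segment is only used to construct solutions. Soundness is proved for all valuations.

### 5.1 Arithmetic on multiples

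A *sieve* is a structure $(\{1,\dots,L\},<,X_1,\dots,X_k)$, where $X_i$ is the set of multiples of an integer $d_i\in[1,L]$, and $d_1=1$. The next lemma adapts J. Robinson's definitions of addition and multiplication [12].

**Lemma 5.** *Given a polynomial equation with integer coefficients, one can compute $k$ and a first-order sentence $\psi$ such that the equation has a solution in positive integers iff $\psi$ holds in some sieve.*

*Proof.* Since $d_i=\min X_i$, we can express $d_i<d_j$, $d_j=d_i+1$, $d_i\mid d_j$ and $d_l=\operatorname{lcm}(d_i,d_j)$. We express that $d_i$ and $d_j$ are coprime by saying that the successor of some element of $X_i$ is in $X_j$. Each of these sentences implies its condition, and the converse holds when $L$ is large enough. It suffices to define multiplication and addition existentially from these conditions.

Write $x\odot y$ for $\operatorname{lcm}(x,y)$, with the requirement that $x$ and $y$ be coprime. Then $xy=z$ iff there are positive integers $m,n,x',y'$ such that $m$ exceeds $z$, $x\odot(x+1)$ and $y\odot(y+1)$, and
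$$m\mid(x\odot x')+1,\qquad m\mid(y\odot y')+1,\qquad m\mid n,\qquad (z\odot x')\odot y'=n+1 .$$
Indeed, these conditions give $z\equiv xy\pmod m$, with both sides less than $m$. Conversely, take a large prime $m$, and use Dirichlet's theorem to find distinct primes $x',y'>m$ in the required residue classes.

Finally, $x+y=z$ iff $(xz+1)(yz+1)=z^2(xy+1)+1$. ∎

### 5.2 Euclid's algorithm on a firing sequence

A finite or infinite integer sequence $u(0)=0,u(1),\dots$ *follows* a real number $\rho$ if $i\rho-1\le u(i)\le i\rho$ for all $i$. Both inequalities are weak, to accommodate simultaneous firings.

**Lemma 6.** *Let $u$ follow $\rho$, and put $v(i)=u(i)-i\,u(1)$ and $\theta=\rho-u(1)$. Then $\theta\in[0,1]$ and $v$ follows $\theta$.*

*If no increment of $v$ is congruent to $2$ modulo $3$, then all its increments are $0$ or $1$. In that case, let $n(1)<n(2)<\cdots$ be the indices where $v$ increases, and let $n(0)=0$. If there is such an index, then $\theta>0$ and $-n$ follows $-1/\theta$.*

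*Proof.* The first claims are immediate. The increments of $v$ lie in $[\theta-1,\theta+1]\subseteq[-1,2]$, which gives the next one. Finally,
$$i=v(n(i))\le n(i)\theta\qquad\text{and}\qquad i-1=v(n(i)-1)\ge(n(i)-1)\theta-1 .$$
Hence $\theta>0$ and $i/\theta\le n(i)\le i/\theta+1$. ∎

List the firings of $\mathtt x,\mathtt y,\mathtt z$ by time, breaking ties arbitrarily. A *timer word* is such a list or a finite prefix of it. The projection of a firing sequence onto these three letters is a timer word. We write $\tau(s)$ for the time of position $s$.

**Definition 4 (Tower).** The *$\mathtt y$-tower* of a word over $\{\mathtt x,\mathtt y,\mathtt z\}$ consists of integer functions $C_0,C_1,\dots$ on its positions. Here $C_0(s)$ is one plus the number of letters $\mathtt x$ up to position $s$, and $C_1(s)$ is the number of letters $\mathtt y$ up to $s$. The *1-ticks* are the positions of $\mathtt y$.

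For $j\ge1$, the function $C_{j+1}$ is initially $0$ and changes only at $j$-ticks. There it takes the value
$$C_{j+1}=b_jC_j-C_{j-1}, \tag{3}$$
where $b_j$ is the value of $C_{j-1}$ at the first $j$-tick. A position is a *$(j+1)$-tick* if $C_{j+1}$ changes there by $1$ modulo $3$, and a *$(j+1)$-fault* if it changes by $2$ modulo $3$.

The tower is *closed at $h$* if there is no $(h+1)$-tick, and no $j$-fault for $j\le h+1$. The *$\mathtt z$-tower* $C'_0,C'_1,\dots$ is defined in the same way, with $\mathtt z$ in place of $\mathtt y$.

The values at a position depend only on the prefix ending there, and every $(j+1)$-tick is a $j$-tick.

Let $\mathrm{FO}_3$ be first-order logic on words with the order, the letter predicates, and predicates giving the number of occurrences so far of each letter modulo $3$. Its sentences effectively define regular languages. By induction on $j$, the residue of $C_j$ modulo $3$, the $j$-ticks and the $j$-faults are definable in $\mathrm{FO}_3$. The observer therefore never needs the unbounded integers $b_j$ themselves.

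**Lemma 7.** *Consider a timer word whose $\mathtt y$-tower is closed at $h$.*

*(a) For $1\le j\le h+1$, $C_j$ counts the $j$-ticks. There are $\theta_2,\dots,\theta_{h+1}\in[0,1]$ such that, with $f_j=\theta_2\cdots\theta_j/T_{\mathtt y}$, at every position*
$$\theta_jC_{j-1}-1\le C_j\le\theta_jC_{j-1}\quad(j\ge2),\qquad C_j\le f_j\tau\le C_j+j. \tag{4}$$

*(b) There is a number $S$ such that the $m$-th $h$-tick, whenever it exists, occurs at time $mS$.*

*The same holds for the $\mathtt z$-tower.*

*Proof.* (a) Let $n_j(i)$ be the value of $C_{j-1}$ at the $i$-th $j$-tick, and let $n_j(0)=0$. The $i$-th $\mathtt y$ is preceded by between $i\gamma-1$ and $i\gamma$ letters $\mathtt x$. So $-n_1$ follows $-\gamma_1$, where $\gamma_1=\gamma$.

Suppose that $C_j$ counts the $j$-ticks and that $-n_j$ follows $-\gamma_j$. Apply Lemma 6 to $u=-n_j$. By (3), $v(i)$ is the value of $C_{j+1}$ at the $i$-th $j$-tick. As there are no faults, we obtain the same two statements for $j+1$, and the first part of (4), with $\theta_{j+1}=b_j-\gamma_j$ and $\gamma_{j+1}=1/\theta_{j+1}$. Once a level has no ticks, all higher counters vanish, and we take the remaining $\theta_j$ to be $0$.

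The second part of (4) is clear for $j=1$. It follows for larger $j$ by induction from the first part, since $\theta_j\le1$.

(b) At the $m$-th $h$-tick we have $C_{h+1}=0$ and $C_h=m$, and (3) holds for all $j\le h$. Solving (3) downwards shows that $C_1$ is a fixed multiple of $m$. The time of this position is $C_1T_{\mathtt y}$. ∎

For $2\le j\le h$, call a position $s$ *$j$-quiet* if at least $j-1$ ticks of level $j-1$ follow it in the $\mathtt y$-tower, and none of the first $j-1$ of them is a $j$-tick. Applying (4) at the last of these gives
$$C_j(s)\ge\theta_j(C_{j-1}(s)+j-1)-1\ge f_j\tau(s)-1 .$$
So at a $j$-quiet position, (4) sharpens to
$$f_j\tau(s)-1\le C_j(s)\le f_j\tau(s). \tag{5}$$

### 5.3 The property and its soundness

Every positive rational $\gamma$ has a unique expansion
$$\gamma=[\![b_1,\dots,b_\ell]\!]=b_1-1/(b_2-1/(\cdots-1/b_\ell))$$
with integers $b_1\ge1$ and $b_j\ge2$ for $j\ge2$. It is obtained from $\gamma_1=\gamma$, $b_j=\lceil\gamma_j\rceil$ and $\gamma_{j+1}=1/(b_j-\gamma_j)$. We call $\ell$ the *depth* of $\gamma$.

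Fix $b_1,\dots,b_\sigma$ such that every number whose expansion starts in this way lies in the interior of $J$. It suffices to append one large entry to the expansion of an interior rational point. Given an equation, take $k$ and $\psi$ from Lemma 5, and put
$$\ell=\sigma+2+2k,\qquad j_i=\ell+1-2i\quad(1\le i\le k).$$

**Definition 5 (Good word).** A finite word is *good* if there are $h\in\{1,\dots,D\ell\}$ and an initial segment $s_1<\dots<s_N$ of the $h$-ticks of its $\mathtt z$-tower, called the *samples*, such that:

- **(G1)** The $\mathtt y$-tower is closed at $\ell$, the $\mathtt z$-tower is closed at $h$, and $N\equiv1\pmod3$.
- **(G2)** Every sample is $j_i$-quiet, for each $i$.
- **(G3)** Let $u_i(0)=0$ and $u_i(m)=C_{j_i}(s_m)$. Each increment $u_i(m)-u_i(m-1)$ is $0$ or $1$ modulo $3$. The set $X_i$ of those $m$ where it is $1$ modulo $3$ is non-empty, consists of multiples of $3$, and is contained in $X_1$.
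- **(G4)** The structure $(X_1,<,X_1,\dots,X_k)$ satisfies $\psi$.

When the $\mathtt z$-tower is closed at $h$, we have $m\equiv C'_h(s_m)\pmod 3$. Hence goodness is expressed by an $\mathrm{FO}_3$ sentence that can be computed from the equation.

**Lemma 8 (Soundness).** *If some timer word, under any valuation, is good, then the equation has a solution.*

*Proof.* By Lemma 7(b), $\tau(s_m)=mS$ for some $S$. By (G2) and (5), $u_i$ follows $f_{j_i}S$. Since $1\notin X_i$, we have $u_i(1)\equiv0\pmod3$. The sequence $v$ of Lemma 6 therefore has the same increments as $u_i$ modulo $3$, and
$$X_i=\{n(1),n(2),\dots\}\qquad\text{with}\qquad r/\theta\le n(r)\le r/\theta+1 .$$
The differences $n(r)-n(r-1)$ are multiples of $3$ in the interval $[1/\theta-1,1/\theta+1]$. They are hence all equal to $\delta_i=n(1)\ge1/\theta$.

No multiple of $\delta_i$ is missing at the end. If $r\delta_i\le N$, then $r\delta_i+1\le N$, because $N\equiv1\pmod 3$. Moreover $v(r\delta_i+1)\ge(r\delta_i+1)\theta-1>r-1$, so $n(r)$ exists.

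Thus $X_i$ is the set of all multiples of $\delta_i$ in $[1,N]$, and $\delta_1\mid\delta_i$. The structure in (G4) is isomorphic to a sieve with $d_i=\delta_i/\delta_1$, and Lemma 5 applies. ∎

### 5.4 Completeness

On the chosen segment, the single number $\gamma$ determines both towers. We first bound the height of the $\mathtt z$-tower. For ordinary continued fractions, bounds of this kind are due to Mendès France [13].

**Lemma 9.** *If $\gamma$ has depth $\ell$, then $(\alpha+\beta\gamma)/c$ has depth at most $D\ell$.*

*Proof.* Write fractions in lowest terms, with $\infty=1/0$, and put $\Delta(a/b,a'/b')=ab'-a'b$. A *chain* is a decreasing sequence in which consecutive terms have $\Delta=1$. Its length is its number of steps.

The depth of $\gamma$ is the least length of a chain from $\infty$ to $\gamma$. Indeed, the second term of such a chain is an integer, and no integer lies strictly between two consecutive finite terms. So the chain passes through $b_1=\lceil\gamma\rceil$, which can be reached from $\infty$ in one step. If $\gamma\neq b_1$, the map $\zeta\mapsto1/(b_1-\zeta)$ gives a bijection between the chains from $b_1$ to $\gamma$ and those from $\infty$ to $\gamma_2$. The claim follows by induction.

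Next, any $\zeta>\zeta'$ are joined by a chain of length at most $\Delta(\zeta,\zeta')$. View them as primitive integer vectors. If $\Delta>1$, the triangle they span with the origin contains another primitive vector, by Pick's theorem. This vector splits $\Delta$ into two positive determinants with sum at most $\Delta$, and we use induction.

The map $\zeta\mapsto(\alpha+\beta\zeta)/c$ is increasing, fixes $\infty$, and is given by an integer matrix of determinant $D$. It sends each step of a chain to a pair with $\Delta\le D$, which we refine into at most $D$ steps. ∎

**Lemma 10 (Completeness).** *If the equation has a solution, then there are a good word $w$ and a valuation under which every infinite timer word starts with $w$.*

*Proof.* Take a sieve satisfying $\psi$, with data $d_1,\dots,d_k$ and $L$, and let $\eta=1/(27D^3L^2)$. We use valuations on the segment, and rescale time so that $T_{\mathtt x}=1$.

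*The towers of a rational ratio.* Let $\gamma=[\![b_1,\dots,b_\ell]\!]$. Put $r_{\ell+1}=0$, $r_\ell=1$ and $r_{j-1}=b_jr_j-r_{j+1}$. Then $\gamma_j=r_{j-1}/r_j$, and $r_0$ and $r_1$ are coprime.

Let $W$ be the infinite timer word in which ties are broken in the order $\mathtt y,\mathtt z,\mathtt x$. In the notation of Lemma 7, $n_1(i)=\lceil i\gamma\rceil$, and by induction $n_j(i)=\lceil i\gamma_j\rceil$ for $j\le\ell$. So the $b_j$ of Definition 4 are the entries of the expansion, the $\mathtt y$-tower is closed at $\ell$, and
$$C_j=\lfloor\theta_jC_{j-1}\rfloor,\qquad\theta_j=r_j/r_{j-1},\qquad f_j=r_j/r_0\qquad(2\le j\le\ell).$$

Likewise, the $\mathtt z$-tower is closed at the depth $h$ of $T_{\mathtt z}=(\alpha r_1+\beta r_0)/(cr_1)$, and $h\le D\ell$ by Lemma 9. By the proof of Lemma 7(b), its $h$-ticks occur at the multiples of the reduced numerator of $T_{\mathtt z}$. This numerator is
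$$S=(\alpha r_1+\beta r_0)/g,\qquad\text{where } g=\gcd(\alpha r_1+\beta r_0,\;cr_1).$$
The number $g$ divides both $Dr_0$ and $Dr_1$, and hence divides $D$. With $\kappa(\gamma)=(\alpha/\gamma+\beta)/D$, we obtain
$$f_jS=(D/g)\,r_j\,\kappa(\gamma). \tag{6}$$

*Choosing the ratio.* The entries $b_1,\dots,b_\sigma$ are already fixed. We choose the others in three stages.

1. As $b_{\sigma+1}$ varies, $\gamma^*=[\![b_1,\dots,b_{\sigma+1}]\!]$ gives infinitely many values $\kappa(\gamma^*)$ in a bounded set. Choose one whose denominator $n$ exceeds $3/\eta$. Its integer multiples modulo $3$ meet every open interval of length $\eta$. So there are integers $c_i$ with
$$c_i\,\kappa(\gamma^*)\bmod3\ \in\ I_i=\Big(\frac1{3Dd_i}+\eta,\ \frac1{3Dd_i}+2\eta\Big).$$

2. Choose $b_\ell,b_{\ell-1},\dots,b_{\sigma+3}$ in this order, all greater than $1+\ell/\eta$, so that $r_{j_i}\equiv c_i\pmod{3n}$ for all $i$. To do so, maintain $r_{j_i+1}\equiv\pm1\pmod{3n}$, which holds for $i=1$. Then $b_{j_i+1}$ can give $r_{j_i}$ any residue. Taking $b_{j_i}\equiv0\pmod{3n}$ gives $r_{j_i-1}\equiv\mp1$, as needed for $i+1$.

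3. The numbers $r_{j_i}$ do not depend on $b_{\sigma+2}$, and $\gamma\to\gamma^*$ as $b_{\sigma+2}\to\infty$. Choose this entry so large that $r_{j_i}\kappa(\gamma)\bmod3\in I_i$ for all $i$.

*Checking the samples.* Let $\rho_i=f_{j_i}S$. Since $D/g$ is an integer, (6) gives
$$\rho_i\equiv\frac1{3gd_i}+\varepsilon_i\pmod3,\qquad\eta<\varepsilon_i<2D\eta .$$
Take $N=3gL+1\le4DL$ samples. For $1\le m\le N$, we have $m\varepsilon_i>\eta$ and
$$m\varepsilon_i+\eta<9D^2L\eta=\frac1{3DL}\le\frac1{3gd_i}.$$
Thus $m\rho_i$ is at distance more than $\eta$ from every integer, and
$$\lfloor m\rho_i\rfloor\equiv\lfloor m/(3gd_i)\rfloor\pmod3. \tag{7}$$

Let $j=j_i$. We have $\theta_j<1/(b_j-1)<\eta/\ell$. By (4), both $\theta_jC_{j-1}(s_m)$ and $\theta_j(C_{j-1}(s_m)+j-1)$ are within $\eta$ of $f_j\tau(s_m)=m\rho_i$. Their integer parts therefore both equal $\lfloor m\rho_i\rfloor$. So $s_m$ is $j$-quiet, and $u_i(m)=\lfloor m\rho_i\rfloor$.

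By (7), condition (G3) holds, and $X_i$ is the set of multiples of $3gd_i$ in $[1,N]$. The structure in (G4) is then isomorphic to our sieve. Hence a sufficiently long prefix $w$ of $W$ is good.

*Removing ties.* Decrease $\gamma$ by a small rational $\varepsilon>0$, staying in $J$. A firing at time $\tau$ moves earlier by $\varepsilon\tau/\gamma$ if it is a $\mathtt y$. It moves earlier by the smaller positive amount $\varepsilon\tau\beta/(\alpha+\beta\gamma)$ if it is a $\mathtt z$, and does not move if it is an $\mathtt x$. Ties are thus resolved in the order $\mathtt y,\mathtt z,\mathtt x$. For small enough $\varepsilon$, the word $w$ is the only timer word of its length. ∎

### 5.5 Proof of Theorem 2 and consequences

*Proof of Theorem 2.* Solvability of polynomial equations in positive integers is undecidable [14]. Since time diverges, the projection of every run is an infinite timer word.

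(1) Let $\mathcal L$ consist of the sequences whose projection is good. By Lemmas 8 and 10, some valuation admits a firing sequence in $\mathcal L$ iff the equation is solvable.

(2) Let $\mathcal L$ consist of the sequences whose projection has no good prefix and has a $\mathtt y$-tower that is not closed at $\ell$.

If the equation is solvable, take the valuation and the word $w$ of Lemma 10. Every timer word either extends $w$, or is a prefix of $w$ and so has its $\mathtt y$-tower closed at $\ell$. Hence no firing sequence is in $\mathcal L$.

If the equation is unsolvable, no timer word is good. We must show that every valuation has a run whose $\mathtt y$-tower is not closed at $\ell$; this is then witnessed by a finite prefix. Since $\gamma$ is rational, $\mathtt x$ and $\mathtt y$ are simultaneously due infinitely often, and each time either can fire first. The runs therefore have uncountably many projections onto $\{\mathtt x,\mathtt y\}$.

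Only countably many of these projections come from towers closed at $\ell$. Indeed, let $h\le\ell$ be the highest level with a tick. By (4), each level up to $h$ has infinitely many ticks. We have $n_h(i)=ib_h$. For $j<h$, the sequence $n_{j+1}$ determines $C_{j+1}$ as a function of $C_j$, and so, together with $b_j$, determines $n_j$ by (3). Hence the integers $b_1,\dots,b_h$ determine $n_1$, and with it the projection. So every valuation admits a firing sequence in $\mathcal L$. ∎

Both problems of Theorem 2 ask whether the solution set of a μ-calculus formula is non-empty. Theorems 1 and 2 therefore combine as follows.

**Theorem 3 (Dichotomy).** *Let $\mathcal N$ be a time-triggered PITPN without offsets. The problem of deciding, given a μ-calculus formula $\varphi$, whether $\mathrm{Sol}(\mathcal N,\varphi)$ is non-empty is decidable if and only if $\mathcal N$ has at most two rates.*

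The lower bound also applies to the queries on markings studied in [1].

**Corollary 2.** *Consider 1-safe time-triggered nets with no inhibitor arcs or offsets, one parameter $a\in[1,2]$, three timers with periods $1$, $a$ and $a+1$, and all other intervals equal to $[0,0]$.*

1. *For one fixed such net with twelve places, it is undecidable whether there is a valuation under which all runs satisfy a given LTL formula over markings. The same holds with "some run" in place of "all runs".*
2. *Given such a net and a predicate on markings, it is undecidable whether some valuation makes the predicate reachable, and also whether some valuation makes it unreachable.*

*Proof.* Let each timer put a token in a place of its own.

(1) Give each timer a ring of three places holding one token. Three transitions with interval $[0,0]$ consume the timer's token and advance the ring. The marking then determines the number of firings of each timer modulo $3$, and consecutive markings reveal which timer, if any, has fired. So "the projection of some prefix is good" is a first-order property of the sequence of markings. First-order logic on infinite words translates effectively into LTL [15]. Lemmas 8 and 10 give both statements.

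(2) Take a complete deterministic automaton for the projections used in the proof of Theorem 2. Represent its states by places, and its edges by $[0,0]$ transitions that consume the corresponding timer's token. The words that it can read are exactly the finite timer words. The predicate says that an accepting state is marked. ∎

## 6. Related work

**Parameter synthesis.** Reachability in parametric timed automata is undecidable with three parametric clocks [16], also with one bounded rational parameter [17]. Tan and Wang [18] recently obtained undecidability in discrete time with two clocks and two parameters, also by encoding Diophantine equations. In these constructions, the control chooses when clocks are reset. Our timers cannot be influenced, and Theorem 2 applies to every fixed net satisfying its hypotheses.

Synthesis is possible for bounded integer parameters [19], and there are terminating dense under-approximations that contain all integer solutions on bounded domains [20]. Theorem 1 is exact on all rational valuations. It does not require the finite state-class graph assumed in [1], but it requires at most two rates and the conditions of Definition 2.

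**Periodic systems.** Cimatti, Palopoli and Ramadian [21] compute schedulability regions using parametric timed automata. Sun et al. [5] describe the convergence problem caused by parametric periods, already for two tasks. Clarke, Kroening and Yorav [22] verify hardware whose clocks are related by constraints on their frequencies. As far as we know, none of these works gives a decidability boundary in terms of rates.

**Automata and continued fractions.** Hieronymi et al. [10] decide the common first-order theory of Sturmian words with addition, using the Ostrowski adder of Baranwal, Schaeffer and Shallit [9]. Berthé, Karimov and Vahanwala [23] decide whether an ω-regular language contains a Sturmian word, or more generally a word in an $S$-adic class. They track substitutions in a finite semigroup, extending the method of Carton and Thomas [24].

Lemma 2 builds on the first idea, and Lemma 3 on the second. Theorem 1 needs both on a single encoding. Preemption and parametric execution times cut the circle at arbitrarily many linearly related points, and temporal properties must be evaluated on the resulting word, uniformly over all rational rotations.

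## 7. Concluding remarks

We have shown that, for time-triggered PITPNs without offsets and with rational parameter values, the number of rates determines whether synthesis for the μ-calculus is decidable. With two rates the exact answer is computable, also with offsets, although linear constraints cannot always express it. With three rates, one parameter and a regular property suffice for undecidability.

Three questions remain. We have not analyzed the complexity of the two-rate procedure or implemented it. We have not treated irrational parameter values in Theorem 1. Finally, our lower bound for plain LTL uses a net that counts timer firings modulo $3$, and we do not know whether LTL synthesis is undecidable for every time-triggered net with three rates.
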